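\documentclass[review]{elsarticle}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{geometry}

\newtheorem{pro}{Proposition}
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}

\begin{document}

\begin{frontmatter}

\title{On naive confidence intervals after a group sequential trial\\ with arbitrary boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive confidence interval after a group sequential trial treats the random sample size as if it were fixed. At a suitably chosen mean, repeated interim analyses can drive its coverage to zero. It is shown that no choice of stopping boundaries can disturb the coverage at more than a small set of means. If the continuation regions are intervals and the first analysis uses $m_1$ outcomes, then the absolute coverage error, integrated over a bounded range of means, is of order at most $1/\sqrt{m_1}$. The constant is independent of the number of analyses, their timing, the boundaries and the maximal length. Only moment conditions are imposed on the outcomes, and the variance may be estimated. For normal outcomes the best constant is found, and all one-sided designs with the same first and last analysis turn out to have exactly the same integrated error for the naive confidence limits. In particular, the rate is optimal. Furthermore, along any sequence of designs with $m_1\to\infty$, asymptotic normality can fail persistently only on a set of means of Hausdorff dimension zero. Examples show that the integrated error need not vanish if the continuation regions are unions of two intervals.
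\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:Intro}

Let $X_1,X_2,\ldots$ be independent and identically distributed outcomes, not necessarily normal, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We write
$$K_t=\sum_{s=1}^t X_s,\qquad \widehat\mu_t=\frac{K_t}{t},\qquad \widehat\sigma_t^2=\frac1t\sum_{s=1}^t(X_s-\widehat\mu_t)^2,$$
and $\phi$ and $\Phi$ for the standard normal density and distribution function. A {\em boundary rule} consists of
\begin{itemize}
\item[(a)] integers $0<m_1<\ldots<m_L<n$,
\item[(b)] intervals $I_{m_1},\ldots,I_{m_L}\subset\mathbb R$, which are either fixed, or random and independent of the outcomes, with a joint law not involving that of $X_1$,
\item[(c)] the sample size $N$, equal to the first $m_i$ with $\widehat\mu_{m_i}\notin I_{m_i}$, and to $n$ if there is none.
\end{itemize}
The intervals may be unbounded, and no relation between them is assumed. The rule is {\em one-sided} if they are all half-lines pointing in the same direction.

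This covers the Pocock and O'Brien--Fleming designs, error spending designs, triangular tests, futility boundaries, and monitoring after every outcome. It also covers the generic rule of Berckmoes, Ivanova and Molenberghs \cite{BIM18}, which stops at $m_i$ with conditional probability $\psi_{m_i}(K_{m_i})$, whenever the sublevel sets of the $\psi_{m_i}$ are intervals. Indeed, one takes $I_{m_i}=\{x:\psi_{m_i}(m_ix)<U_i\}$ with independent uniform $U_i$. The probit rule is an example.

For normal outcomes, bounds on the bias and the mean squared error of $\widehat\mu_N$, free of the stopping rule once the times of the analyses are given, were obtained in \cite{BIM18}. The corresponding question for the naive interval $\widehat\mu_N\pm z\sigma/\sqrt N$ was described there as much harder, and no rate was given. (The qualitative limit theorem stated there needs a correction, see section \ref{sec:Ex}.) In \cite{BIM20}, asymptotic normality was proved, apart from a few values of $\mu$, for normal outcomes, fixed $L$, fixed ratios $m_i/n$, and stopping functions of a fixed shape. Some exceptions are unavoidable. If $\mu=0$ and one stops at the first $t\ge m_1$ with $|K_t|>z\sigma\sqrt t$, then, by the law of the iterated logarithm, the coverage tends to $0$ as $n\to\infty$, however large $m_1$ is (\cite{R52}). The question is therefore how much damage a design can do across all values of $\mu$.

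The classical theory answers this under regularity assumptions on the design. Anscombe's theorem \cite{A52} and its quantitative version \cite{LR76} assume that $N$ is concentrated. Woodroofe and Keener \cite{WK87} give two-term expansions for stopping times of the form $\inf\{t:t\,h(\widehat\mu_t)>a\}$ with smooth $h$, and the Brownian approximations in \cite{N70,K13} concern Lipschitz or smooth boundaries. The recent bounds in \cite{AB26} concern the joint law of the estimators at the planned analyses, rather than the stopped estimator. Closest in spirit are Woodroofe's very weak expansions \cite{W86,W92}, from which we take the idea of integrating over the parameter. They apply to exponential families and to stopping times with a deterministic scaling limit, for which they also identify correction terms. They describe {\em signed} averages of the error against smooth weights, in which undercoverage and overcoverage can cancel.

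Here we prove a Berry--Esseen theorem for all boundary rules. For each fixed $z$, it takes the form
\begin{equation}\label{eq:Intro}
\left|\mathbb P\left[\sqrt N(\widehat\mu_N-\mu)\le z\sigma\right]-\Phi(z)\right|\le\frac{c}{\sqrt{m_1}}+g(\mu),\qquad \int_{-\infty}^\infty g(\mu)\,d\mu\le\frac{c\,\sigma}{\sqrt{m_1}}.
\end{equation}
The constant $c$ depends only on $z$ and on a bound for the standardized third absolute moment. One function $g$ serves all laws with the given variance and moment bound, lattice laws included. The variance may vary with the mean and, given six moments, it may be estimated. For normal outcomes and one-sided rules, we show that the integral over $\mu$ of the left-hand side of (\ref{eq:Intro}) is exactly
$$\sigma\phi(z)\left(\frac1{\sqrt{m_1}}-\frac1{\sqrt n}\right).$$
Thus inserting analyses or changing the boundary moves the error from one mean to another, but leaves its total unchanged. For two-sided rules the total is at most twice as large.

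Sections \ref{sec:Free} and \ref{sec:Local} contain a deterministic and a probabilistic lemma. They are combined in section \ref{sec:Main} to prove (\ref{eq:Intro}) and its consequence for confidence intervals. Section \ref{sec:Normal} treats normal outcomes. In section \ref{sec:Exc} we bound the Hausdorff dimension of the set of exceptional means. Section \ref{sec:Ex} gives examples which delimit the results, and section \ref{sec:Con} concludes.

\section{The noise-free length of the trial}\label{sec:Free}

We will compare $N$ with the length which the trial would have if the monitored statistic were constant. For smooth boundaries, such comparisons are familiar from renewal theory, see e.g. \cite{S68}. For arbitrary boundaries, the following observation replaces smoothness.

Let $J_m,\ldots,J_n$ be intervals with $J_n=\emptyset$. Their {\em envelopes} are the sequences
$$u_t=\min_{m\le s\le t}\sup J_s,\qquad l_t=\max_{m\le s\le t}\inf J_s.$$

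\begin{lem}\label{lem:Geo}
For real numbers $y_m,\ldots,y_n$ and $\theta$, put $N=\min\{t:y_t\notin J_t\}$ and $k=\min\{t:\theta\notin J_t\}$. Suppose that $N\ne k$, and let $i=\min(N,k)$ and $j=\max(N,k)$. Then one of the envelopes $w\in\{u,l\}$ satisfies
$$|w_t-\theta|\le\max_{i\le s\le j}|y_s-\theta|\qquad\text{for all } i\le t<j.$$
\end{lem}

\begin{proof}
Let $N<k$. Then $\theta\in J_N$ and $y_N\notin J_N$. If $y_N>\theta$, then $y_N\ge\sup J_N\ge u_t\ge\theta$ for $N\le t<k$. If $y_N<\theta$, the same argument applies to $l$.

Let $k<N$. Then $J_k$ is not empty and does not contain $\theta$, so by symmetry we may assume that $\sup J_k\le\theta$. Take $k\le t<N$. Since $\sup J_s\ge\theta$ for $s<k$, we have $u_t=\sup J_s$ for some $s$ with $k\le s\le t$. As $y_s\in J_s$, it follows that $y_s\le u_t\le\theta$.
\end{proof}

So the two lengths can differ only if an envelope stays close to $\theta$ during the whole period between them.

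\section{A local estimate}\label{sec:Local}

In this section and the next, we fix $z\in\mathbb R$, $\beta\ge1$, and a map $\sigma(\cdot):\mathbb R\to(0,\overline\sigma]$ with Lipschitz constant $\kappa$. The outcomes have mean $\mu$ and standard deviation $\sigma(\mu)$; a variance which does not depend on the mean corresponds to $\kappa=0$. We put
$$\gamma=\beta(1+z^2),\qquad \xi_s=\frac{X_s-\mu}{\sigma(\mu)},$$
and let $C$ denote absolute constants, which may change from line to line. Two settings are treated together:
\begin{itemize}
\item[(K)] {\em known variance}: $\mathbb E[|\xi_1|^3]\le\beta$ and $\widetilde\sigma_t=\sigma(\mu)$,
\item[(S)] {\em studentization}: $\mathbb E[\xi_1^6]\le\beta$ and $\widetilde\sigma_t=\widehat\sigma_t$.
\end{itemize}
In both, $\mathbb E[|\xi_1|^3]\le\beta$. Define
$$S_t=\sum_{s=1}^t\xi_s,\qquad Q_t=\sum_{s=1}^t\xi_s^2,\qquad V_t=S_t-z\sqrt t.$$
Let $\Lambda_t=0$ in setting (K). In setting (S), let $\Lambda_t=z_t\sqrt{Q_t}-z\sqrt t$, where $z_t=z(1+z^2/t)^{-1/2}$. The inequality $S_t\le z\sqrt{Q_t-S_t^2/t}$ is equivalent to $S_t\le z_t\sqrt{Q_t}$, because $r\mapsto r/\sqrt{1-r^2/t}$ is increasing and maps $z_t$ to $z$. Hence, in both settings,
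\begin{equation}\label{eq:Event}
\left\{\sqrt t(\widehat\mu_t-\mu)\le z\widetilde\sigma_t\right\}=\{V_t\le\Lambda_t\}.
\end{equation}
Since $|z-z_t|\le z^2/\sqrt t$, we also have
\begin{equation}\label{eq:Lambda}
|\Lambda_t|\le z^2+|z|\,\frac{|Q_t-t|}{\sqrt t}.
\end{equation}

We use two standard facts. The Berry--Esseen theorem states that $|\mathbb P[S_r\le x\sqrt r]-\Phi(x)|\le\beta/\sqrt r$ for all $x$. Consequently,
\begin{equation}\label{eq:Conc}
\mathbb P[|S_r-a|\le x]\le C\,\frac{x+\beta}{\sqrt r}\qquad(a\in\mathbb R,\ x\ge0).
\end{equation}
The inequalities of Doob and Marcinkiewicz--Zygmund give, for independent and identically distributed centered $\eta_s$,
\begin{equation}\label{eq:MZ}
\Big\|\max_{r\le R}\Big|\sum_{s=1}^r\eta_s\Big|\Big\|_3\le C\sqrt R\,\|\eta_1\|_3.
\end{equation}

\begin{lem}\label{lem:Local}
Let $T\ge2$ be even, $\ell\ge1$, and $W\subset[T,2T]$ a set of consecutive integers with $\max W-\min W\le8\ell$. Let $F_W$ be the event that $1_{\{V_s\le\Lambda_s\}}\ne1_{\{V_{s'}\le0\}}$ for some $s,s'\in W$. Then
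\begin{equation}\label{eq:Local1}
\mathbb P[F_W]\le C\gamma\sqrt{\ell/T},
\end{equation}
and, for $\lambda\ge1$,
\begin{equation}\label{eq:Local2}
\mathbb P\Big[F_W,\ \max_{s\in W}|V_s|>\lambda\gamma\sqrt\ell\Big]\le C\gamma\lambda^{-2}\sqrt{\ell/T}.
\end{equation}
\end{lem}

\begin{proof}
Put $t_0=\min W$ and $M_1=\max_{s\in W}|V_s-V_{t_0}|$. In setting (K) put $M_2=M_3=0$, and in setting (S) put
$$M_2=z^2+\frac{|z|}{\sqrt T}\,|Q_{T/2}-T/2|,\qquad M_3=\frac{|z|}{\sqrt T}\max_{T\le s\le2T}|Q_s-Q_{T/2}-(s-T/2)|.$$
Let $M=\max(M_1,M_2,M_3)$. By (\ref{eq:Lambda}), for $s,s'\in W$, both $V_s-\Lambda_s$ and $V_{s'}$ are within $3M$ of $V_{t_0}$. On $F_W$, the point $0$ lies between two such numbers. Therefore
\begin{equation}\label{eq:OnF}
|V_{t_0}|\le3M\quad\text{and}\quad\max_{s\in W}|V_s|\le4M\qquad\text{on }F_W.
\end{equation}
From (\ref{eq:MZ}), applied to the $\xi_s$ and, in setting (S), to the $\xi_s^2-1$, and from $\sqrt s-\sqrt{t_0}\le\sqrt{8\ell}$, we get $\|M_a\|_3\le C\gamma\sqrt\ell$ for $a=1,2,3$.

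The variables $M_1$ and $M_3$ do not involve $\xi_1,\ldots,\xi_{T/2}$, and $M_2$ does not involve $\xi_{T/2+1},\ldots,\xi_T$. Both blocks are part of the sum $S_{t_0}$. For each $a$, we condition on all $\xi_s$ outside the block not involved in $M_a$, and apply (\ref{eq:Conc}) to the sum over that block. With (\ref{eq:OnF}) and Markov's inequality, this gives, for $x\ge\gamma\sqrt\ell/4$,
$$\mathbb P[F_W,\ x<M\le2x]\le\sum_{a=1}^3\mathbb P[|V_{t_0}|\le6x,\ M_a>x]\le C\,\frac{x}{\sqrt T}\left(\frac{\gamma\sqrt\ell}{x}\right)^3.$$
Summing over $x=2^p\lambda\gamma\sqrt\ell/4$, $p=0,1,\ldots$, and using (\ref{eq:OnF}) again, proves (\ref{eq:Local2}). Finally, (\ref{eq:Local1}) follows from (\ref{eq:Local2}) with $\lambda=1$ and the bound (\ref{eq:Conc}) for $\mathbb P[|V_{t_0}|\le\gamma\sqrt\ell]$.
\end{proof}

\section{A Berry--Esseen theorem and confidence intervals}\label{sec:Main}

We can now prove the main result.

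\begin{thm}\label{thm:Main}
For each boundary rule with $\sqrt{m_1}\ge2\kappa|z|$, there is a Borel measurable map $g:\mathbb R\to[0,\infty]$, depending only on the rule, $z$, $\beta$ and $\sigma(\cdot)$, such that
\begin{equation}\label{eq:Intg}
\int_{-\infty}^\infty g(\mu)\,d\mu\le\frac{C\gamma^2\,\overline\sigma}{\sqrt{m_1}},
\end{equation}
and such that, for every $\mu$ and every law of the outcomes as in {\rm(K)} or {\rm(S)},
\begin{equation}\label{eq:Main}
\left|\mathbb P\left[\sqrt N(\widehat\mu_N-\mu)\le z\widetilde\sigma_N\right]-\Phi(z)\right|\le\frac{C\gamma}{\sqrt{m_1}}+g(\mu).
\end{equation}
The constant $C$ is absolute.
\end{thm}

The proof does not show that the statistic at time $N$ is close to the statistic at a deterministic time. It shows that the two fall on the same side of $z$, for a deterministic time which is chosen according to $z$.

\begin{proof}
We may assume that $m_1\ge3$. Suppose first that the intervals are fixed. Put $I_n=\emptyset$, and $I_t=\mathbb R$ at the times $m_1<t<n$ without an analysis.

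{\em Step 1: a deterministic time.} For $t\ge m_1$, the map $c_t(x)=x+z\sigma(x)/\sqrt t$ is an increasing bijection of $\mathbb R$, with difference quotients at least $1/2$. Put
$$Y_t=c_t^{-1}(\widehat\mu_t),\qquad J_t=c_t^{-1}(I_t).$$
The intervals $J_t$, and hence their envelopes $u$ and $l$, do not depend on $\mu$ or on the law of the outcomes. We have $N=\min\{t\ge m_1:Y_t\notin J_t\}$ and
$$|Y_t-\mu|\le2|\widehat\mu_t-c_t(\mu)|\le2\overline\sigma|V_t|/t.$$
Let $k=\min\{t\ge m_1:\mu\notin J_t\}$, which is not random. The Berry--Esseen theorem gives $|\mathbb P[V_k\le0]-\Phi(z)|\le\beta/\sqrt{m_1}$. By (\ref{eq:Event}), it remains to bound the probability of
$$G=\left\{1_{\{V_N\le\Lambda_N\}}\ne1_{\{V_k\le0\}}\right\}.$$
Let $T_0$ be the power of two with $T_0<k\le2T_0$. Then $T_0\ge2$ and $T_0\ge m_1/2$. Applying (\ref{eq:Local1}) with $T=T_0$, $W=\{k\}$ and $\ell=1$, we obtain
$$\mathbb P[G,\ N=k]\le C\gamma/\sqrt{m_1}.$$
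If $N\ne k$, put $i=\min(N,k)$ and $j=\max(N,k)$. By Lemma \ref{lem:Geo}, some $w\in\{u,l\}$ satisfies
\begin{equation}\label{eq:Env}
|w_t-\mu|\le2\overline\sigma\max_{i\le s\le j}\frac{|V_s|}{s}\qquad\text{for all }i\le t<j.
\end{equation}
Let $G_1$ be the part of $G\cap\{N\ne k\}$ on which $[i,j)$ contains a power of two, and $G_2$ the remaining part. Below, $T$, $\ell$ and $\lambda$ run over $\{1,2,4,\ldots\}$, and terms in which an envelope is infinite or undefined are omitted.

{\em Step 2: the event $G_1$.} If $T$ is the least power of two in $[i,j)$, then $T\ge m_1$ and $i>T/2$. So (\ref{eq:Env}) gives
$$|w_T-\mu|\le2\overline\sigma\sup_{s\ge T/2}\frac{|V_s|}{s}.$$
For fixed $T$, Doob's inequality for the reverse martingale $S_s/s$ shows that this supremum has $L^2$ norm at most $(2+|z|)\sqrt{2/T}$. By Chebyshev's inequality, $\mathbb P[G_1]\le Cg_1(\mu)$, where
$$g_1(\mu)=\sum_{T\ge m_1}\sum_{w\in\{u,l\}}\min\left(1,\frac{\gamma^2\overline\sigma^2}{T(w_T-\mu)^2}\right).$$
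Each term has integral $4\gamma\overline\sigma/\sqrt T$. Hence $\int g_1\le C\gamma\overline\sigma/\sqrt{m_1}$.

{\em Step 3: the event $G_2$.} Here $T<i<j\le2T$ for some power of two $T$. Since $k\in\{i,j\}$, necessarily $T=T_0$. A {\em dyadic block} of length $\ell$ is a set $\{q\ell,\ldots,(q+1)\ell-1\}$ with integer $q$. For a dyadic block $D\subset[T,2T)$ of length $|D|$, put
$$r_\lambda(D)=\frac{2\lambda\gamma\overline\sigma\sqrt{|D|}}{T}.$$
On $G_2$, let $D$ be a longest dyadic block in $[i,j)$, and let $\ell=|D|$. Then $j-i<4\ell$. So all integers from $i$ to $j$ belong to
$$W_\ell=\mathbb Z\cap[k-4\ell,k+4\ell]\cap[T,2T],$$
and $F_{W_\ell}$ occurs. Let $\lambda\in\{1,2,4,\ldots\}$ be least with $\max_{s\in W_\ell}|V_s|\le\lambda\gamma\sqrt\ell$. By (\ref{eq:Env}),
\begin{equation}\label{eq:Possible}
|w_t-\mu|\le r_\lambda(D)\qquad\text{for all }t\in D.
\end{equation}
Call a triple $(w,\lambda,\ell)$ {\em possible} for $\mu$ if some dyadic block $D\subset[T,2T)$ of length $\ell$ satisfies (\ref{eq:Possible}). This property is not random, and neither is $W_\ell$ for a given $\ell$. We use (\ref{eq:Local1}) if $\lambda=1$, and (\ref{eq:Local2}) with $\lambda/2$ otherwise, to get
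\begin{equation}\label{eq:G2}
\mathbb P[G_2]\le C\gamma\sum_{(w,\lambda,\ell)\text{ possible}}\lambda^{-2}\sqrt{\ell/T}.
\end{equation}

{\em Step 4: integration over $\mu$.} Integrating (\ref{eq:G2}) for each $\ell$ separately would cost a factor $\log T$. We avoid it by selecting maximal blocks, as in the Calder\'on--Zygmund decomposition. For given $T$, $w$ and $\lambda$, call a dyadic block $D\subset[T,2T)$ {\em flat} if $w$ is defined and finite on $D$ and
$$\max_{t\in D}w_t-\min_{t\in D}w_t\le2r_\lambda(D).$$
Let $\mathcal D(T,w,\lambda)$ be the family of flat blocks which are maximal for inclusion. It does not depend on $\mu$. Its members are disjoint, so their lengths add up to at most $T$.

Fix $w$ and $\lambda$ occurring in (\ref{eq:G2}). Take the largest $\ell$ for which $(w,\lambda,\ell)$ is possible, and a corresponding block $D$. By (\ref{eq:Possible}), $D$ is flat. It is thus contained in some $D'\in\mathcal D(T,w,\lambda)$, and
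$$|\mu-w_{\min D'}|\le r_\lambda(D)+2r_\lambda(D')\le3r_\lambda(D').$$
The sum of $\sqrt\ell$ over all possible $\ell$ is dominated by a geometric series, and is at most $4\sqrt{|D'|}$. Therefore $\mathbb P[G_2]\le Cg_2(\mu)$, where
$$g_2(\mu)=\gamma\sum_{T\ge m_1/2}\ \sum_{w\in\{u,l\}}\ \sum_\lambda\lambda^{-2}\sum_{D'\in\mathcal D(T,w,\lambda)}\sqrt{\frac{|D'|}{T}}\;1_{\{|\mu-w_{\min D'}|\le3r_\lambda(D')\}}.$$
Integrating term by term,
$$\int_{-\infty}^\infty g_2(\mu)\,d\mu=12\gamma^2\overline\sigma\sum_{T\ge m_1/2}\sum_w\sum_\lambda\frac1\lambda\sum_{D'}\frac{|D'|}{T^{3/2}}\le48\gamma^2\overline\sigma\sum_{T\ge m_1/2}\frac1{\sqrt T}\le\frac{C\gamma^2\overline\sigma}{\sqrt{m_1}}.$$
So $g=C(g_1+g_2)$ has the required properties.

The map just constructed is jointly measurable in $\mu$ and the endpoints of the intervals. For random intervals, we condition on them and replace $g$ by its expectation.
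\end{proof}

\begin{thm}\label{thm:CI}
For $z>0$, Theorem \ref{thm:Main} remains true with {\rm(\ref{eq:Main})} replaced by
$$\left|\mathbb P\left[\widehat\mu_N-z\frac{\widetilde\sigma_N}{\sqrt N}\le\mu\le\widehat\mu_N+z\frac{\widetilde\sigma_N}{\sqrt N}\right]-(2\Phi(z)-1)\right|\le\frac{C\gamma}{\sqrt{m_1}}+g(\mu).$$
\end{thm}

\begin{proof}
The interval misses $\mu$ on two disjoint events. Theorem \ref{thm:Main} applies to the first. It applies to the second after reflecting the outcomes, the intervals and the argument of $\sigma(\cdot)$. Add the two bounds.
\end{proof}

Some consequences deserve mention.
\begin{enumerate}
\item For $\varepsilon>0$, the coverage error is at most $\varepsilon+C\gamma/\sqrt{m_1}$ outside a set of means of Lebesgue measure at most $C\gamma^2\overline\sigma/(\varepsilon\sqrt{m_1})$. This set is the same for all the laws under consideration. In setting (S), the analyst need not know $\sigma(\cdot)$.

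\item Bernoulli outcomes were examined in \cite{BIM18} by simulation only. Take $\sigma(\mu)=\sqrt{\mu(1-\mu)}$ on $[\delta,1-\delta]$, extended by a constant. Then the absolute coverage error of the Wald interval, integrated over $[\delta,1-\delta]$, is at most $c(\delta,z)/\sqrt{m_1}$ for every boundary rule.

\item Early analyses at which stopping is unlikely are harmless. By deleting the analyses before a time $m\in[m_1,n]$, we may replace $m_1$ by $m$, at the cost of adding $\mathbb P[N<m]$ to the bound. For instance, suppose that the trial stops as soon as $|K_t|\ge a$, that $|\mu|\le b$, and that $n\ge m=\lfloor a/(2b)\rfloor$. Kolmogorov's inequality gives $\mathbb P[N<m]=O(1/a)$, and we obtain the rate $1/\sqrt a$ of the classical expansions.

\item The maximal length plays no role. For an open-ended rule, apply the theorems to $\min(N,n)$ and take the lower limit of the maps $g$ as $n\to\infty$. By Fatou's lemma, (\ref{eq:Intg}) persists, and the error bounds hold for each of the above laws under which $N$ is almost surely finite.
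\end{enumerate}

\section{The exact error for normal outcomes}\label{sec:Normal}

Now let the outcomes have law $N(\mu,\sigma^2)$, with $\sigma$ fixed. Put $m_{L+1}=n$, $\rho_i=\sqrt{m_i/m_{i+1}}$, and
$$Z_t=\frac{\sqrt t}{\sigma}(\widehat\mu_t-\mu),\qquad e(z,\mu)=\mathbb P[Z_N\le z]-\Phi(z).$$
For a standard bivariate normal pair $(\xi,\eta)$ with correlation $\rho$, define
$$H_\rho(v,z)=\mathbb P[\xi\le v,\ \xi\le z]-\mathbb P[\xi\le v,\ \eta\le z].$$
Then $H_\rho\ge0$ and $H_\rho(\pm\infty,z)=0$. The next lemma is an instance of Hoeffding's covariance identity.

\begin{lem}\label{lem:H}
$\int_{-\infty}^\infty H_\rho(v,z)\,dv=(1-\rho)\phi(z)$.
\end{lem}

\begin{proof}
We have $H_\rho(v,z)=\mathbb E[(1_{\{\xi\le v\}}-\Phi(v))(1_{\{\xi\le z\}}-1_{\{\eta\le z\}})]$, and the first factor integrates over $v$ to $-\xi$. Now use $\mathbb E[\xi1_{\{\xi\le z\}}]=-\phi(z)$ and $\mathbb E[\xi1_{\{\eta\le z\}}]=-\rho\phi(z)$.
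\end{proof}

For $1\le i\le L$, let $A_i\le B_i$ be the possibly infinite endpoints of the random interval
\begin{equation}\label{eq:AB}
\bigcap_{j\le i}\left(I_{m_j}-(\widehat\mu_{m_j}-\widehat\mu_{m_i})\right),
\end{equation}
with $A_i=B_i=0$ if it is empty. The differences $\widehat\mu_{m_j}-\widehat\mu_{m_i}$, $j\le i$, are independent of $\widehat\mu_{m_i}$ and the later outcomes, and their law is free of $\mu$. The same therefore holds for $(A_i,B_i)$. This independence is also what underlies the normal transform of \cite{BIM18}.

\begin{lem}\label{lem:Rep}
For each boundary rule,
\begin{equation}\label{eq:Rep}
e(z,\mu)=\sum_{i=1}^L\mathbb E\left[H_{\rho_i}\left(\frac{\sqrt{m_i}}\sigma(A_i-\mu),z\right)-H_{\rho_i}\left(\frac{\sqrt{m_i}}\sigma(B_i-\mu),z\right)\right].
\end{equation}
\end{lem}

\begin{proof}
Write
$$1_{\{Z_N\le z\}}=1_{\{Z_{m_1}\le z\}}+\sum_{i=1}^L1_{\{N>m_i\}}\left(1_{\{Z_{m_{i+1}}\le z\}}-1_{\{Z_{m_i}\le z\}}\right).$$
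The event $\{N>m_i\}$ occurs exactly when $\widehat\mu_{m_i}$ lies in (\ref{eq:AB}). Given $(A_i,B_i)$, the pair $(Z_{m_i},Z_{m_{i+1}})$ is standard bivariate normal with correlation $\rho_i$. It remains to note that, for $a\le b$,
$$\mathbb E\left[1_{\{a<\xi\le b\}}\left(1_{\{\eta\le z\}}-1_{\{\xi\le z\}}\right)\right]=H_\rho(a,z)-H_\rho(b,z).$$
\end{proof}

\begin{thm}\label{thm:Normal}
Put $\Delta=\sigma\left(1/\sqrt{m_1}-1/\sqrt n\right)$. For each one-sided rule and each $z$,
\begin{equation}\label{eq:Cons}
\int_{-\infty}^\infty|e(z,\mu)|\,d\mu=\phi(z)\Delta.
\end{equation}
For each boundary rule,
\begin{equation}\label{eq:Two}
\int_{-\infty}^\infty|e(z,\mu)|\,d\mu\le2\phi(z)\Delta,
\end{equation}
and the factor $2$ cannot be lowered. Furthermore, for $z>0$, the undercoverage of the naive interval satisfies
\begin{equation}\label{eq:Under}
\int_{-\infty}^\infty\left(2\Phi(z)-1-\mathbb P[|Z_N|\le z]\right)_+d\mu\le2\phi(z)\Delta.
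\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:H}, for each real $x$,
$$\int_{-\infty}^\infty H_{\rho_i}\left(\frac{\sqrt{m_i}}\sigma(x-\mu),z\right)d\mu=\sigma\phi(z)\left(\frac1{\sqrt{m_i}}-\frac1{\sqrt{m_{i+1}}}\right),$$
and for $x=\pm\infty$ the integral vanishes. Write (\ref{eq:Rep}) as $e=e_A-e_B$, a difference of two nonnegative sums. Since the laws of $A_i$ and $B_i$ are free of $\mu$, Tonelli's theorem and telescoping show that $e_A(z,\cdot)$ and $e_B(z,\cdot)$ have integral at most $\phi(z)\Delta$. This proves (\ref{eq:Two}). For a one-sided rule, either all $A_i$ are infinite and all $B_i$ are finite, or conversely, which gives (\ref{eq:Cons}). Inequality (\ref{eq:Under}) follows from
$$2\Phi(z)-1-\mathbb P[|Z_N|\le z]=e(-z,\mu)-e(z,\mu)\le e_A(-z,\mu)+e_B(z,\mu).$$
Finally, let $L=1$ and $I_{m_1}=(-a,a)$. Then $e_A(z,\cdot)$ and $e_B(z,\cdot)$ are translates, at distance $2a$, of one function with integral $\phi(z)\Delta$. So the left-hand side of (\ref{eq:Two}) tends to $2\phi(z)\Delta$ as $a\to\infty$.
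\end{proof}

We add three comments.
\begin{enumerate}
\item By (\ref{eq:Cons}), the rate in Theorem \ref{thm:Main} is optimal, even for normal outcomes. Every one-sided rule with $n\ge2m_1$ has an integrated error of exact order $1/\sqrt{m_1}$. The identity is a finite-sample counterpart of the first correction term in \cite{W86,W92}, which involves the derivative in $\mu$ of the rescaled limit of $1/\sqrt N$.

\item For $z=1.96$, the right-hand side of (\ref{eq:Under}) is below $0.117\,\sigma/\sqrt{m_1}$. So, for any boundary rule, the means at which the naive $95\%$ interval has coverage below $90\%$ occupy a total length of at most $2.34$ standard errors of the first analysis.

\item The bounds (\ref{eq:Two}) and (\ref{eq:Under}) extend to several endpoints. Let the outcomes be vectors with law $N(\theta,\Sigma)$, with $\Sigma$ known and positive definite. Let the trial continue at $m_i$ while their average lies in a convex Borel set, and consider $\mu=c^\top\theta$ with $c\ne0$. With $v=\Sigma c/(c^\top\Sigma c)$, the residuals $X_s-(c^\top X_s)v$ are independent of the $c^\top X_s$, and their law does not change when $\theta$ moves in the direction $v$. Given the residuals, the continuation regions for the average of the $c^\top X_s$ are intervals. So both bounds hold, with $\sigma^2=c^\top\Sigma c$, along every line parallel to $v$, whatever the dimension.
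\end{enumerate}

\section{The exceptional means}\label{sec:Exc}

If no rate is required, the exceptional set is much thinner than its Lebesgue measure reveals. A finite variance suffices, and the monitored statistic need not be the sample mean.

Consider a sequence of boundary rules with fixed intervals, indexed by $\nu$, whose first analyses take place at times $m^{(\nu)}\to\infty$. Put
$$\tau=\inf\Big\{s>0:\sum_\nu\big(m^{(\nu)}\big)^{-s/2}<\infty\Big\}.$$
For real random variables $Y_1,Y_2,\ldots$, let $N_\nu$ be the length of the $\nu$-th trial when $Y_t$ is monitored in place of $\widehat\mu_t$. Let $k_\nu(\theta)$ be its length when the monitored statistic is constantly $\theta$.

\begin{thm}\label{thm:Exc}
There is a set $E\subset\mathbb R$ of Hausdorff dimension at most $\tau$, depending only on the sequence of rules, with the following property. If $\theta\notin E$ and $Y_t-\theta=o(\log t/\sqrt t)$ almost surely, then
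\begin{equation}\label{eq:Ans}
N_\nu/k_\nu(\theta)\to1\qquad\text{almost surely.}
\end{equation}
In particular, if $Y_t=\widehat\mu_t$, then, for every law with finite positive variance and mean $\mu\notin E$, the statistic $\sqrt{N_\nu}(\widehat\mu_{N_\nu}-\mu)/\widehat\sigma_{N_\nu}$ converges in distribution to $N(0,1)$.
\end{thm}

\begin{proof}
For $q\ge1$, put $t_q=\lceil e^{\sqrt q}\rceil$ and $r_q=\log t_q/\sqrt{t_q}$. Complete the intervals of each rule as in the proof of Theorem \ref{thm:Main}. Let $E_\nu$ be the union of the intervals $[w_{t_q}-r_q,w_{t_q}+r_q]$, where $w$ runs over the two envelopes of the $\nu$-th rule, and $q$ over the indices for which $t_q\ge m^{(\nu)}$ and $w_{t_q}$ is defined and finite. Let $E$ be the set of points belonging to infinitely many $E_\nu$. For $\tau<s'<s$,
$$\sum_\nu\ \sum_{q:\,t_q\ge m^{(\nu)}}r_q^s\le\sum_\nu\big(m^{(\nu)}\big)^{-s'/2}\sum_q(\log t_q)^s\,t_q^{-(s-s')/2}<\infty.$$
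Since $E\subset\bigcup_{\nu\ge\nu_0}E_\nu$ for every $\nu_0$, its $s$-dimensional Hausdorff measure is zero. So its dimension is at most $\tau$.

Take $\theta\notin E$ and a realization with $Y_t-\theta=o(\log t/\sqrt t)$. Let $i$ and $j$ be the minimum and the maximum of $N_\nu$ and $k_\nu(\theta)$. Suppose that, for some $\varepsilon\in(0,1)$, we have $j>(1+\varepsilon)i$ for infinitely many $\nu$. Since $i\ge m^{(\nu)}\to\infty$ and $t_{q+1}/t_q\to1$, for all large such $\nu$ there is a $q$ with $i\le t_q<(1+\varepsilon)i$. Lemma \ref{lem:Geo} then yields an envelope $w$ with
$$|w_{t_q}-\theta|\le\sup_{t\ge i}|Y_t-\theta|\le\frac{\log i}{\sqrt{2i}}\le r_q.$$
So $\theta$ belongs to infinitely many $E_\nu$, a contradiction. This proves (\ref{eq:Ans}).

The sample mean satisfies the hypothesis by the law of the iterated logarithm. Anscombe's theorem \cite{A52} states that $(K_{N_\nu}-N_\nu\mu)/(\sigma\sqrt{N_\nu})$ converges in distribution to $N(0,1)$ whenever $N_\nu/k_\nu\to1$ in probability for deterministic $k_\nu\to\infty$. As $\widehat\sigma_{N_\nu}\to\sigma$ almost surely, the last assertion follows.
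\end{proof}

Three points are worth noting.
\begin{enumerate}
\item Every sequence with $m^{(\nu)}\to\infty$ has a subsequence with $\tau=0$. Hence the set of means at which, for some law with finite variance and some confidence level, the coverage error has a positive lower limit, always has Hausdorff dimension zero.

\item The bound on the dimension is sharp. Let $m^{(\nu)}$ be nondecreasing. Take normal outcomes with $\sigma=1$, $L=1$, $n=2m^{(\nu)}$ and the interval $(-\infty,b_\nu)$. By (\ref{eq:Rep}), $|e(0,\mu)|$ exceeds a positive absolute constant whenever $|\mu-b_\nu|\le(m^{(\nu)})^{-1/2}$. For almost every realization of independent uniform $b_\nu$ in $[0,1]$, the set of $\mu$ for which this happens infinitely often has dimension $\min(1,\tau)$, by the theorem on random covering sets in \cite{D10}.

\item Conclusion (\ref{eq:Ans}) also applies to trials monitored by a $t$-statistic or a maximum likelihood estimator, provided that the corresponding law of the iterated logarithm holds. For the former, take $Y_t=\widehat\mu_t/\widehat\sigma_t$ and $\theta=\mu/\sigma$, and assume four moments.
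\end{enumerate}

\section{Some examples}\label{sec:Ex}

In this section the outcomes are normal with $\sigma=1$. We first show that $z$ has to be fixed before integrating over $\mu$. For the Kolmogorov distance $d(\mu)=\sup_z|e(z,\mu)|$, the optimal average rate is $m_1^{-1/4}$.

\begin{pro}
For every boundary rule, $\int_{-\infty}^\infty d(\mu)^2\,d\mu\le2/\sqrt{m_1}$. There are an absolute constant $c>0$ and one-sided rules with arbitrarily large $m_1$ such that $d(\mu)\ge c\,m_1^{-1/4}$ for every $\mu\in[0,1]$.
\end{pro}

\begin{proof}
Distribution functions are monotone and $\phi\le1/2$, so $d(\mu)^2\le\int|e(z,\mu)|\,dz$. The first assertion follows by integrating (\ref{eq:Two}) over $z$.

For $L\ge3$, take $m_i=L^2+(i-1)L$, $n=2L^2$, and $I_{m_i}=(-\infty,b_i)$ with $b_i=1-i/L$. For $j<i$, the variance of $\widehat\mu_{m_j}-\widehat\mu_{m_i}$ is at most $(i-j)/L^3$, while $b_j-b_i=(i-j)/L$. Hence
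$$\mathbb P[B_i\ne b_i]\le\sum_{r\ge1}e^{-rL/2}\le1/2.$$
Given $\mu\in[0,1]$, choose $i$ with $|b_i-\mu|\le1/L$ and put $z=\sqrt{m_i}(b_i-\mu)$, so that $|z|\le\sqrt2$. All terms in (\ref{eq:Rep}) have the same sign. So, for a standard bivariate normal pair $(\xi,\eta)$ with correlation $\rho_i$,
$$d(\mu)\ge\tfrac12H_{\rho_i}(z,z)=\tfrac12\,\mathbb P[\xi\le z<\eta].$$
Write $\eta=\rho_i\xi+\delta\zeta$, where $\zeta$ is standard normal and independent of $\xi$, and $\delta=(1-\rho_i^2)^{1/2}\ge(2L)^{-1/2}$. As $1-\rho_i\le\delta$, the last event contains $\{z-\delta\le\xi\le z,\ \zeta>3\}$. Its probability is therefore at least a constant times $L^{-1/2}=m_1^{-1/4}$.
\end{proof}

Next, the restriction to intervals cannot be relaxed even to two intervals.

\begin{pro}
There are stopping rules with $m_1\to\infty$, whose continuation regions are unions of two half-lines, for which $\int_0^1|e(0,\mu)|\,d\mu$ has a positive limit.
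\end{pro}

\begin{proof}
Take $m_i=L^2+i-1$ and $n=L^3$. Stop at $m_i$ if $L\widehat\mu_{m_i}\in[(2i-2)\pi,(2i-1)\pi]$, and let $L\to\infty$. Put $\xi=Z_{m_1}$. By Kolmogorov's inequality, $\max_iL|\widehat\mu_{m_i}-\widehat\mu_{m_1}|\to0$ in probability. So, for $0<\mu<1$ and with probability tending to one, the trial stops early exactly when $\sin(L\mu+\xi)>0$, and in that case $Z_N$ has the sign of $\xi$. The law of $(\xi,Z_n)$ converges in total variation to that of an independent pair. Thus $e(0,\mu)-h(L\mu)\to0$, where
$$h(y)=\mathbb E\left[\left(1_{\{\xi\le0\}}-\tfrac12\right)1_{\{\sin(y+\xi)>0\}}\right].$$
The map $h$ is continuous and periodic, and $h(0)=-\frac12\int_0^\infty\phi(x)\,\mathrm{sign}(\sin x)\,dx<0$. By dominated convergence, the integral in question tends to the mean of $|h|$ over a period, which is positive.
\end{proof}

Finally, a large maximal length is no substitute for a large $m_1$. Theorem 18 in the arXiv version of \cite{BIM18} asserts that $Z_N$ becomes standard normal as $n\to\infty$, for fixed $m_1,\ldots,m_L$ and continuous stopping functions. Take $L=1$, $m_1=1$, $\mu=0$ and $\psi_1=\Phi$. Then
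$$\mathbb P[Z_N\le0]\to\int_{-\infty}^0\Phi(x)\phi(x)\,dx+\frac12\cdot\frac12=\frac38,$$
so the assertion fails. The cause is an interchange of the two auxiliary normal variables in Lemma 17 of that paper. In fact, by (\ref{eq:Cons}), the integrated error of this rule increases with $n$. The main theorem of \cite{BIM20} concerns a different limit and is not contradicted.

\section{Concluding remarks}\label{sec:Con}

It was suggested in \cite{BIM18,BIM20} that ordinary inference based on the sample mean is often safe after a group sequential trial. Theorems \ref{thm:Main} and \ref{thm:CI} prove this for all boundary rules and for general outcomes. On average over the mean, the absolute error of the naive interval is of the order which the Berry--Esseen theorem allows for a fixed sample of size $m_1$, and further analyses do not increase this order. Theorem \ref{thm:Normal} gives the best constant for normal outcomes. Theorem \ref{thm:Exc} shows that the concentration of $N$, which the classical theory assumes, is automatic outside a thin set of parameters, after passing to a subsequence if necessary.

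These results give no guarantee at one prescribed mean. The exceptional set is determined by the design, and it may well contain the null value which the trial was built to test. They therefore do not remove the need to adjust significance levels for repeated testing. We have also not determined whether the rate $1/\sqrt{m_1}$ persists for non-normal outcomes when the monitored statistic is not a function of the sample mean under study.

\end{document}
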